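# From Gaussian Data Records to Multivariable Modeling Filters Without Excess States: A Near-Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic realization problem asks for a stable, minimum-phase filter with few states that accounts for the second-order statistics of a signal. We study it for one record of length $N$ from an $m$-variate stationary Gaussian process whose spectral density is rational and lies between $\kappa^{-1}I_m$ and $\kappa I_m$, with $\kappa$ known. The number $n$ of states is unknown. We construct a filter that, with high probability, has at most $n$ states and mean-square log-spectral error of order $m(n+1)/N$, up to a power of $\log(\kappa N)$. Apart from that factor, no estimator does better in the worst case. Nothing further is assumed about poles, zeros, observability indices, or Hankel singular values. The construction uses polynomially many semidefinite programs and standard matrix computations of polynomial size. The number of states is obtained by counting singular values of a weighted Hankel operator. A corresponding result follows for open-loop systems with Gaussian inputs.

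**Key words.** stochastic realization, covariance extension, McMillan degree, spectral estimation, Hankel-norm approximation, system identification

**AMS subject classifications.** 47B35, 60G35, 62M15, 90C22, 93B15, 93E12

## 1. Introduction

Kalman [18] asked for the modeling filters of least degree that match a finite window of covariances. For scalar processes, the solutions of degree at most the number of lags were parameterized by their zeros in [12, 7], and Byrnes, Gusev, and Lindquist [5] showed how to compute each of them by convex optimization. Behind that work lies the problem of passing from an observed signal to a small filter with a guaranteed spectral fit. The parameterization leaves three parts of this problem open. The zeros have to be chosen, the covariances are only estimates, and the degree bound comes from the window rather than from the process. For vector processes, moreover, the spectral densities of a given McMillan degree are no longer described by a pair of positive trigonometric polynomials.

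In this paper we solve the problem, up to logarithmic factors in the error, for vector Gaussian processes with a coercive rational spectrum and a known bound on its dynamic range. The filter is always stable and minimum-phase. With high probability it has no more states than the process, and its log-spectral error is nearly minimax in the number of states, the number of channels, and the record length simultaneously.

In section 2 we review earlier work and state the results. In section 3 we attach an integer, the *index*, to a band of spectral densities, and construct a filter whose degree is at most the index and whose error is controlled by the width of the band. In section 4 we estimate the center of a band by matching covariance windows that are localized in frequency.

Section 5 contains the main step. The true spectral density need not lie in the estimated band, since it may have peaks and notches too narrow to be detected. We prove that the index is nevertheless at most the true degree. The reason is that the singular vectors which determine the index are as smooth as the band, so they cannot detect these features either. In section 6 we assemble the procedure and prove the lower bound, and in section 7 we discuss what remains open.

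## 2. The Stochastic Realization Problem for a Finite Record

We let $z$ denote the unit delay and write $\int$ for the normalized integral over the circle $z=e^{i\theta}$. Matrix norms are operator norms. A *modeling filter* is a real rational $m\times m$ function $w(z)=\sum_{k\ge0}w_kz^k$ such that $w$ and $w^{-1}$ are analytic on the closed unit disc. Its *degree* is the rank of the block Hankel matrix $(w_{i+j-1})_{i,j\ge1}$, that is, the number of states in a minimal realization.

We observe $y_1,\dots,y_N$, where

$$y_t=\sum_{k\ge0}w_ke_{t-k}\tag{2.1}$$

and the $e_t$ are independent standard Gaussian vectors in $\mathbb R^m$. We assume that the spectral density $\Phi=ww^*$ satisfies

$$\kappa^{-1}I_m\le\Phi(e^{i\theta})\le\kappa I_m.\tag{2.2}$$

Errors are measured in the Thompson metric

$$d(A,B)=\min\{s\ge0:\ e^{-s}B\le A\le e^sB\}.$$

This is the largest logarithmic error in power over all linear combinations of the channels. For $m=1$, $\int d^2$ is the usual squared log-spectral, or cepstral, distance.

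In deterministic realization theory the minimal degree is the rank of a Hankel matrix. In 1972 Kalman asked for a similar criterion in the stochastic problem; see [22]. Byrnes and Lindquist [6] showed that the minimal degree of a positive extension has no generic value, which speaks against an exact criterion of this kind. Subspace methods, which go back to Akaike [2], nonetheless truncate an estimated Hankel matrix, and the result may fail to be positive [23, 10]. Convex formulations of the multivariable extension problem, such as [4], preserve positivity, but their degree bound is determined by the window.

Finite-sample guarantees for state-space estimates typically involve the smallest nonzero Hankel singular value [25, 30] or condition numbers for observability and controllability [3]. The analysis of prediction-error methods in [27] concerns the global minimizer of a nonconvex criterion, under an identifiability assumption. The closest earlier result that we know is due to Lee [20]. For a system with white input and no process noise, he estimates the impulse response at a nearly optimal rate by truncating Hankel matrices of many sizes. That estimate is not constrained to have degree $n$, and his bound for an $n$-state realization again involves the memory length and the smallest singular value. Ostrovskii [24] obtains nearly minimax denoising of solutions of an unknown recurrence, also without constraining the order of the estimate. Reducing such an estimate afterward is itself a difficult problem: optimal reduction in $H^\infty$ is NP-hard [13].

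Our main result is the following.

**THEOREM 2.1.** *There are an absolute constant $C$ and a procedure that maps a record $y_1,\dots,y_N$ and numbers $\kappa\ge1$, $0<\delta<1$ to a modeling filter $\hat w$, with the following property. Suppose that (2.1) and (2.2) hold with a modeling filter $w$ of degree $n$, and put*

$$\Lambda=\log\frac{2\kappa N}{\delta},\qquad \mathcal E=\frac{m(n+1)\Lambda^{15}}{N}.$$

*Then, with probability at least $1-\delta$,*

$$\deg\hat w\le n,\tag{2.3}$$

$$\int d(\hat w\hat w^*,\Phi)^2\le C\mathcal E,\tag{2.4}$$

*and, with $T=w(0)^{-1}\hat w(0)$,*

$$\int\min\{1,\|T\hat w^{-1}w-I_m\|^2\}\le C\mathcal E.\tag{2.5}$$

*The procedure does not use $n$. It consists of polynomially many semidefinite feasibility problems, Fourier coefficient evaluations, eigenvalue problems, and Lyapunov and Riccati equations, all of size polynomial in $N$.*

The last statement counts standard numerical problems; we do not analyze rounding errors. Inequality (2.5) says that the phase of the filter is recovered along with its gain. The factor $m(n+1)/N$ in (2.4) cannot be improved.

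**THEOREM 2.2.** *Let $k=m(n+1)$ and $N\ge k\log(2k)$. For every estimator $\hat\Phi$, of any degree and computational cost, there is a modeling filter of degree at most $n$ satisfying (2.2) with $\kappa=2$ such that $\int d(\hat\Phi,\Phi)^2\ge ck/N$ with probability at least $1/4$. Here $c>0$ is an absolute constant.*

Theorem 2.1 also applies to a system $y=Gu+He$ operating in open loop with input $u=w_ue'$. Here $e$ and $e'$ are independent standard Gaussian white noises, $H$ and $w_u$ are modeling filters, and $G$ is real rational and stable with $G(0)=0$. The joint process $(y,u)$ has the modeling filter

$$w=\begin{bmatrix}H&Gw_u\\0&w_u\end{bmatrix}.\tag{2.6}$$

For white input, its degree is the McMillan degree of $[G\ \ H]$.

**COROLLARY 2.3.** *Suppose that (2.6) has size $m$ and degree $n$ and satisfies (2.2). From $\hat w$ one obtains a strictly causal $\hat G$, not necessarily stable, such that with probability at least $1-\delta$,*

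$$\deg\hat G\le n,\qquad\int\min\{1,\|H^{-1}(\hat G-G)w_u\|^2\}\le C\mathcal E.$$

## 3. From a Spectral Band to a Modeling Filter

For square-integrable row vector functions and a bounded matrix function $F$, write $\langle f,g\rangle_F=\int fFg^*$. If $F>0$, let $\|f\|_F$ be the corresponding norm. The *future* $\mathcal F$ and the *past* $\mathcal P$ are the spaces of row functions with Fourier indices $\le0$ and $\ge1$, respectively. Let $\operatorname{rk}F$ be the rank of the form $\langle h,g\rangle_F$ on $\mathcal F\times\mathcal P$.

This rank does not change when $F$ is multiplied on either side by a function that is bounded and antianalytic together with its inverse. Thus $\operatorname{rk}\Phi=\operatorname{rk}w=\deg w=n$. The subspace

$$\mathcal N=\{h\in\mathcal F:\ hw\in\mathcal F\}\tag{3.1}$$

has codimension $n$ in $\mathcal F$, and $\langle h,g\rangle_\Phi=0$ for $h\in\mathcal N$, $g\in\mathcal P$.

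A *band* is given by a continuous positive definite matrix function $\tilde\Phi$ and a continuous scalar function $\varepsilon>0$. Its edges are $\Phi_\pm=e^{\pm\varepsilon}\tilde\Phi$. Put

$$\Phi_0=(\cosh\varepsilon)\tilde\Phi,\qquad W=(\sinh\varepsilon)\tilde\Phi.$$

Give $\mathcal F$ and $\mathcal P$ the norm $\|\cdot\|_W$, and define $\Gamma:\mathcal F\to\mathcal P$ by

$$\langle\Gamma h,g\rangle_W=\langle h,g\rangle_{\Phi_0}.$$

This operator is compact, because $\Phi_0$ is a uniform limit of trigonometric polynomials. The *index* $\nu(\tilde\Phi,\varepsilon)$ is the number of singular values of $\Gamma$ that exceed $1$. Equivalently, it is the number of negative squares of the form

$$\|h-g\|^2_{\Phi_+}-\|h+g\|^2_{\Phi_-}=2\left(\|h\|_W^2+\|g\|_W^2-2\operatorname{Re}\langle h,g\rangle_{\Phi_0}\right).\tag{3.2}$$

In particular, the index does not increase when $\varepsilon$ increases.

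Forms of type (3.2) occur in the two-weight theory of Cotlar and Sadosky [9]. The next proposition combines frequency-weighted Hankel-norm approximation [19] with a Wiener–Hopf factorization; compare Glover's multiplicative approximation [15].

**PROPOSITION 3.1.** *Let $\tilde\Phi=\tilde w\tilde w^*$ for a modeling filter $\tilde w$, and let $e^\varepsilon>1$ be an even trigonometric polynomial. Then one can construct modeling filters $w_+$ and $w_-$ such that $w_+(0)=\tilde w(0)$, $\deg w_+\le\nu(\tilde\Phi,\varepsilon)$, and the functions $U=\tilde w^{-1}w_+$, $V=\tilde w^{-1}w_-$ satisfy*

$$\|UV^*-(\cosh\varepsilon)I_m\|\le\sinh\varepsilon\quad\text{on the circle}.\tag{3.3}$$

*Proof.* We use two classical theorems. First, if a real rational $F$ without poles on the circle has Hankel singular values $s_1\ge s_2\ge\cdots$, then there is a real rational $\Xi$ with $\operatorname{rk}\Xi\le\nu$ and $\|F-\Xi\|_\infty\le s_{\nu+1}$ [1, 14]. Second, a real rational square matrix function that is bounded and has positive definite real part on the circle equals $w_+w_-^*$ for some modeling filters $w_\pm$ [16, 8].

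Factor $W=uu^*=vv^*$, where $u(z)$ and $v(1/z)$ are modeling filters. The maps $h\mapsto hv$ and $g\mapsto gu$ show that the singular values of $\Gamma$ are the Hankel singular values of $F=v^{-1}\Phi_0u^{-*}$. Take $\Xi$ as above with $\nu=\nu(\tilde\Phi,\varepsilon)$, and put $\Psi=v\Xi u^*$. Then $\operatorname{rk}\Psi\le\nu$.

At each point of the circle, $u$ and $v$ equal $(\sinh\varepsilon)^{1/2}\tilde w$ times unitary matrices. Therefore

$$\|\tilde w^{-1}\Psi\tilde w^{-*}-(\cosh\varepsilon)I_m\|\le\sinh\varepsilon.$$

In particular $\operatorname{Re}\Psi>0$, so $\Psi=w_+w_-^*$. A constant factor can be moved between $w_+$ and $w_-$ to arrange $w_+(0)=\tilde w(0)$. Finally, $\deg w_+=\operatorname{rk}(\Psi w_-^{-*})=\operatorname{rk}\Psi$. ☐

It remains to deduce from (3.3) that $U$ is close to the identity. Our bands will be very wide on a small set, so a perturbation argument is not available. We also need constants that do not depend on $m$.

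**LEMMA 3.2.** *Let $U$ and $V$ be analytic and invertible on the closed disc, with $U(0)=I_m$. Suppose that (3.3) holds for a continuous $\varepsilon\ge0$. Let $0<r<1$ and $\lambda=\log(e/(1-r))$. Then, for $0<s\le1$,*

$$\operatorname{meas}\{\theta:\|U(re^{i\theta})-I_m\|>s\}\le\frac{C\lambda^2}{s^2}\int\varepsilon^2,\tag{3.4}$$

*where $C$ is absolute. Moreover,*

$$\|U(re^{i\theta})^{\pm1}\|\le\frac{2e^{\max\varepsilon}}{\sqrt{1-r}},\qquad\|V(0)^{\pm1}\|\le2\exp\int\varepsilon^2.\tag{3.5}$$

*Proof.* For a unit column vector $x$, put $a(z)=U(z)x$ and $b(z)=V(z)^{-*}x$. On the circle $a=UV^*b$, so (3.3) gives

$$|a|^2+|b|^2\le2\cosh\varepsilon\,\operatorname{Re}b^*a.\tag{3.6}$$

Let $\gamma$ be the Poisson integral of $\log\cosh\varepsilon$, so that $\gamma(0)\le\int\varepsilon^2$. Let $\omega$ be a scalar outer function with $|\omega|^2=e^{-\gamma}$. Both $b^*a$ and the vector $F=\omega\cdot(a,\bar b)$ are analytic, and (3.6) says that $|F|^2\le2\operatorname{Re}b^*a$ on the circle.

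Take Poisson integrals at $z$. Applying Parseval's formula to $F$ composed with a disc automorphism, and keeping two terms, we get

$$|F(z)|^2+(1-|z|^2)^2|F'(z)|^2\le2\operatorname{Re}b(z)^*a(z)\le e^{\gamma(z)}|F(z)|^2.\tag{3.7}$$

At $z=0$ this yields $e^{-\gamma(0)}(1+|b(0)|^2)\le2|b(0)|$. Hence $|b(0)|^{\pm1}\le2e^{\gamma(0)}$, which proves the bound on $V(0)^{\pm1}$. Integrating (3.6) now gives $\int|a|^2\le4e^{2\max\varepsilon}$, and the bound on $U$ follows. The bound on $U^{-1}$ is obtained in the same way from the rows $x^*U^{-1}$ and $x^*V^*$.

Let $\gamma^*(\theta)$ be the supremum of $\gamma$ on the radius ending at $e^{i\theta}$, and suppose that $\sigma:=\lambda\sqrt{\gamma^*(\theta)}\le1$. On that radius, (3.7) and the gradient estimate for nonnegative harmonic functions give

$$|F'|\le\frac{\sqrt{2\gamma^*}}{1-|z|^2}|F|,\qquad|\omega'|\le\frac{\gamma^*}{1-|z|^2}|\omega|.$$

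Also $|F(0)|\le C$ and $e^{-1/2}\le|\omega|\le1$ there. By Gronwall's inequality, $F$ and $\omega$ change by at most $C\sigma$ between $0$ and $re^{i\theta}$. Thus $|U(re^{i\theta})x-x|\le C\sigma$. Since $\sigma$ does not depend on $x$, this is a bound in operator norm. The maximal inequality $\operatorname{meas}\{\gamma^*>t\}\le C\gamma(0)/t$ now gives (3.4). ☐

## 4. Local Covariance Windows

We next construct the center $\tilde\Phi$ of a band. Frequency-selective filters are used, as in the filter banks of [5, section 7] and in multitaper estimation [28, 29]. The resolution is chosen by comparing scales, an idea from adaptive estimation [21].

Let $K$ be a sufficiently large absolute constant, and put

$$D=\lceil K\Lambda\rceil,\qquad\eta=e^{-D/2}.$$

If $K^3mD^7/N>\pi/32$, then $\hat w=I_m$ satisfies Theorem 2.1. We therefore assume the contrary, and let $\ell$ be the least number of the form $2^{-j}\pi$ that is at least $K^3mD^7/N$.

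In sections 4 and 5, $C$ denotes absolute constants that do not depend on $K$. A quantity is *moderate* if it is at most $e^{C\Lambda}$, and *negligible* if it is at most $e^{C\Lambda}\eta$. The numbers $N,m,K,D,\kappa,\delta^{-1}$, and $\ell^{-1}$ are moderate. Taking $K$ large makes each negligible quantity below smaller than the reciprocal of any moderate quantity with which it is compared.

A *dyadic arc* is an arc obtained from $[0,\pi]$ or $[-\pi,0]$ by repeated bisection, with length $|I|\in[\ell,\pi/32]$. We write $tI$ for its concentric dilate by the factor $t$. Define

$$M_I=\left\lceil\frac{C_1D^2}{|I|}\right\rceil,\quad L_I=4M_I,\quad\tau_I=\frac1{100}\sqrt{\frac{\ell}{|I|}},\quad\beta_I=\frac{\tau_I}{KD},\tag{4.1}$$

where the absolute constant $C_1$ is fixed in Lemma 4.1. For large $K$ we have $L_I\le N/100$.

On the space of row vector trigonometric polynomials of degree at most $L_I$, consider the quadratic form $\int|p|^2\mathbf 1_{(5I)^c}$. Let $\mathcal V_I$ be the span of its eigenvectors with eigenvalues at most $\eta^2$. The complementary form $\int|p|^2\mathbf 1_{5I}$ has trace $5m(2L_I+1)|I|/2\pi$, so

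$$\dim\mathcal V_I\le CmD^2.\tag{4.2}$$

Fix a smooth function $\mathsf b:\mathbb R\to[0,1]$ such that

$$\mathsf b(x)=0\ \text{ for }x\le-\tfrac12,\qquad\mathsf b(x)^2+\mathsf b(-x)^2=1,\qquad\|\mathsf b^{(j)}\|_\infty\le(Cj^2)^j\ \text{ for }j\ge1.$$

One may take the standard Gevrey function $\sin(\pi s/2)$, where $s$ is the normalized primitive of the bump $\exp(-1/(1-4x^2))$ on $|x|<1/2$. A *cutoff at scale $I$* is a product of a rising and a falling copy of $\mathsf b$, translated and dilated so that the transition intervals have length at least $|I|/2$.

A function of moderate supremum norm has *bandwidth $M$* if the norms of its Fourier coefficients outside $[-M,M]$ sum to at most $e^{C\Lambda}\eta^2$. Bandwidths, which will all be at most $N$, add under multiplication.

**LEMMA 4.1.** (a) *Let $\chi$ be a cutoff at scale $I$. If $f$ is analytic in $\theta$ and moderate within complex distance $|I|$ of the support of $\chi$, then $\chi f$ has bandwidth $M_I$.*

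(b) *Suppose that a row function supported in $5I$ is within $e^{C\Lambda}\eta^2$, in $L^2$, of a trigonometric polynomial of degree at most $L_I$. Then its distance to $\mathcal V_I$ is negligible.*

*Proof.* Cauchy's estimates and the Leibniz rule give $\|(\chi f)^{(D)}\|_\infty\le e^{C\Lambda}(CD^2/|I|)^D$. For $C_1$ large, the $j$th Fourier coefficient is therefore at most $e^{C\Lambda}e^{-D}(M_I/|j|)^D$. Summing over $|j|>M_I$ proves (a). In (b), the polynomial has norm at most $e^{C\Lambda}\eta^2$ outside $5I$. Its component orthogonal to $\mathcal V_I$ thus has norm at most $e^{C\Lambda}\eta$. ☐

For $p=\sum p_kz^k$ of degree less than $N/4$, put $(py)_t=\sum p_ky_{t-k}$. The sample covariance $[p,q]$ is the average of $(py)_t\overline{(qy)_t}$ over $N/4<t\le3N/4$, and $[p]=[p,p]^{1/2}$. The expectation of $[p,q]$ is $\langle p,q\rangle_\Phi$.

These averages need not concentrate, because the process may have memory longer than the record. They do concentrate if one of the two filtered signals has short memory. To measure this, let $t_I(p)$ be the $L^2$ norm of the part of $pw$ with Fourier indices greater than $2L_I$. The proof below uses blocking and exponential martingales, as in [26].

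**PROPOSITION 4.2.** *With probability at least $1-\delta$, for every dyadic arc $I$ and all $p,q\in\mathcal V_I$,*

$$\big|[p,q]-\langle p,q\rangle_\Phi\big|\le\tfrac14\beta_I[p][q]+e^{C\Lambda}\big(t_I(p)+\eta\|p\|_2\big)\|q\|_2.\tag{4.3}$$

*Proof.* Fix $I$ and unit vectors $p,q\in\mathcal V_I$, and put $L=2L_I$. Write

$$(py)_t=\xi_t+\xi'_t,\qquad(qy)_t=\zeta_t+\zeta'_t,$$

where the unprimed terms involve $e_s$ with $|s-t|\le L$ and the primed terms involve $e_s$ with $s<t-L$. Let $\sigma_\xi^2$ and $\sigma_\zeta^2$ be the variances of the unprimed terms. The variance of $\xi'_t$ is $t_I(p)^2$. We use brackets for time averages of these sequences as well.

Put $x=CmD^3$, with $C$ large, and $b=C\sqrt{xL/N}$. The choice of $\ell$ gives $b\le C\beta_I/\sqrt K\le\beta_I/16$. We claim that, outside an event of probability at most $e^{C\Lambda-x}$,

$$\max_t|\xi'_t|\le e^{C\Lambda}t_I(p),\qquad\max_t|\zeta'_t|\le e^{C\Lambda},\tag{4.4}$$

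and, for all $X,Y\in\{\xi,\zeta\}$,

$$\big|[X,Y]-\mathrm E X_t\bar Y_t\big|\le b\sigma_X\sigma_Y,\qquad|[X,Y']|\le b\sigma_X([Y']+\eta).\tag{4.5}$$

The bounds (4.4) are Gaussian tail bounds. For (4.5), consider the times in one residue class modulo $2L+1$. There are $k\ge N/(CL)$ of them. Along the class, the pairs $(\xi_t,\zeta_t)$ depend on disjoint blocks of noise, and the primed terms depend only on earlier noise. The first inequality for the class average is thus Bernstein's inequality for products of Gaussian variables.

For the second, separate real and imaginary parts. This produces sums $S=\sum_{j\le k}a_jg_j$, with $a_j$ predictable and $g_j$ conditionally centered Gaussian of variance at most $\sigma_X^2$. For each fixed $\alpha>0$, the exponential supermartingale gives

$$|S|\le\tfrac12\alpha\sigma_X^2\sum a_j^2+x/\alpha$$

with probability at least $1-2e^{-x}$. If $\sigma_X>0$, take a union over $\alpha=\sqrt{x/k}/(2^i\eta\sigma_X)$ with $0\le i\le CD$. By (4.4), we can choose $i$ so that $2^i\eta$ is comparable to $(\sum a_j^2/k)^{1/2}+\eta$. This proves the second inequality on each class. Averaging over the classes and using the Cauchy–Schwarz inequality proves the claim.

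From (4.5),

$$[q]^2\ge(1-b)\sigma_\zeta^2+[\zeta']^2-2b\sigma_\zeta([\zeta']+\eta)\ge\tfrac12(\sigma_\zeta^2+[\zeta']^2)-\eta^2.$$

Hence $\sigma_\zeta+[\zeta']\le2[q]+2\eta$, and likewise $\sigma_\xi\le2[p]+2\eta$. Now

$$[p,q]-\langle p,q\rangle_\Phi=\big([\xi,\zeta]-\mathrm E\xi_t\bar\zeta_t\big)+[\xi,\zeta']+\big([\xi',\zeta+\zeta']-\mathrm E\xi'_t\bar\zeta'_t\big).$$

The first two terms together are at most $4b[p][q]$ plus a negligible quantity. The last is at most $e^{C\Lambda}t_I(p)$. This proves (4.3) for fixed $p$ and $q$.

By (4.2), the unit sphere of $\mathcal V_I$ has an $\eta$-net with at most $\exp(CmD^3)$ points. The choice of $x$ allows a union bound over all arcs and pairs of net points, with total failure probability at most $\delta/2$. By Markov's inequality, $\sum_{t\le N}|y_t|^2\le2Nm\kappa/\delta$ with probability at least $1-\delta/2$. On that event, all terms in (4.3) have moderate Lipschitz constants, so the inequality extends from the nets to the spheres. ☐

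We now attach two convex problems to each dyadic arc $J$. In both, the unknown is a Hermitian matrix trigonometric polynomial of degree at most $M_J$ that lies between $(2\kappa)^{-1}I_m$ and $2\kappa I_m$ on the whole circle. First find $P_J$ such that

$$\big|[p]^2-\|p\|^2_{P_J}\big|\le\beta_I[p]^2\quad\text{for all dyadic }I\subseteq J\text{ and }p\in\mathcal V_I.\tag{4.6}$$

Then, with this $P_J$ fixed, find $R_J$ such that

$$e^{-\tau_J}P_J\le P_JR_JP_J\le e^{\tau_J}P_J\quad\text{on }J.\tag{4.7}$$

Condition (4.7) says that $d(R_J^{-1},P_J)\le\tau_J$ on $J$. Positivity of a matrix trigonometric polynomial on an arc is a linear matrix inequality [17], so both problems are semidefinite programs. Any solutions may be used. We solve the problems for $J\subset[0,\pi]$ and use the conjugate reflected solutions on $-J$. The arc is *accepted* if both steps succeed.

For the analysis, call a dyadic arc $I$ *regular* if $w(e^{i\theta})^{\pm1}$ are analytic and bounded by $2\sqrt\kappa$ on the complex disc of radius $5|I|$ about the midpoint of $I$. Dyadic subarcs of a regular arc are regular.

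**LEMMA 4.3.** *At most $Cn$ dyadic arcs of each length are not regular.*

*Proof.* Let $\alpha_1,\dots,\alpha_{2n}$ be the eigenvalues of the state matrices of minimal real realizations of $w$ and $w^{-1}$. Let $B$ be the Blaschke product with these zeros. The functions $w^{\pm1}/B$ are analytic outside the disc, including at infinity. Hence $\|w(z)^{\pm1}\|\le\sqrt\kappa\max\{1,|B(z)|\}$.

Let $\zeta$ be the point of the circle at the middle of $I$. Discard the arcs for which some $|\alpha_j-\zeta|<20|I|$; there are at most $Cn$ of each length. On each remaining arc, the function

$$|B'(e^{i\theta})|=\sum_j\frac{1-|\alpha_j|^2}{|e^{i\theta}-\alpha_j|^2}$$

is comparable to $|B'(\zeta)|$. Since $\int|B'|=2n$, at most $Cn$ of these arcs have $|I||B'(\zeta)|>1/120$. For all the others, if $|z|>1$ and $|z-\zeta|\le10|I|$, then

$$\log|B(z)|^2\le\sum_j\frac{(|z|^2-1)(1-|\alpha_j|^2)}{|1-\bar\alpha_jz|^2}\le120|I||B'(\zeta)|\le1.$$

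These arcs are therefore regular. ☐

Until the end of the proof of Theorem 2.1, we work on the event of Proposition 4.2.

**LEMMA 4.4.** *If $P_J$ solves (4.6) and $I\subseteq J$ is regular, then $d(P_J,\Phi)\le\tau_I/2$ on $I$. Moreover, every regular arc is accepted.*

*Proof.* Let $I$ be regular and let $p\in\mathcal V_I$ have norm $1$. Choose a cutoff $\chi$ equal to $1$ on $5I$ and supported in $7I$. Then $\chi w$ has bandwidth $M_I$ and $p(1-\chi)w$ is negligible, so $t_I(p)$ is negligible. Since $\|p\|_\Phi^2\ge\kappa^{-1}$, (4.3) gives $[p]^2\ge(2\kappa)^{-1}$ and

$$\big|[p]^2-\|p\|_\Phi^2\big|\le\tfrac12\beta_I[p]^2.\tag{4.8}$$

Together with (4.6), this bounds the Hermitian form with symbol $P_J-\Phi$:

$$|\langle p,q\rangle_{P_J-\Phi}|\le2\beta_I\|p\|_\Phi\|q\|_\Phi\qquad(p,q\in\mathcal V_I).\tag{4.9}$$

Now take a cutoff $\chi$ equal to $1$ on $I$ and supported in $3I$, a unit row vector $x$, and $\theta_0\in I$. Let $\mathcal D$ be the Dirichlet kernel of degree $3M_I$ centered at $\theta_0$. By Lemma 4.1, the functions $\chi xw^{-1}$ and $\mathcal D\chi xw^{-1}$ are at negligible distance from $\mathcal V_I$, so (4.9) applies to them with negligible error. The product of their $\Phi$-norms is at most $C(M_I|I|)^{1/2}\le CD$.

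The function $\chi^2x(w^{-1}P_Jw^{-*}-I_m)x^*$ has bandwidth $3M_I$. Its integral against $\mathcal D$ therefore equals its value at $\theta_0$, up to a negligible error. It follows that

$$\|w^{-1}P_Jw^{-*}-I_m\|\le CD\beta_I=C\tau_I/K\quad\text{on }I,$$

which proves the first statement.

Finally, let $J$ be regular, and take $\chi$ equal to $1$ on $5J$ and supported in $7J$. The functions $\chi\Phi^{\pm1}+(1-\chi)I_m$ have bandwidth $M_J$. By (4.8), applied to all dyadic $I\subseteq J$, the Fourier truncation of the first is feasible for (4.6). By the first statement with $I=J$, the truncation of the second is feasible for (4.7), whichever $P_J$ was chosen. ☐

Let $\mathcal J$ be the partition of the circle into the maximal accepted arcs and the remaining dyadic arcs of length $\ell$. On the latter, put $R_J=I_m$. Let $\operatorname{dist}(\theta)$ be the distance from $\theta$ to the endpoints of the arcs of $\mathcal J$.

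Let $\varphi$ be the multiple of $\cos^{2N^3}(\theta/2)$ with $\int\varphi=1$. Its mass outside $|\theta|\le1/N$ is at most $\eta^2$. Define

$$R=\sum_{J\in\mathcal J}(\varphi*\mathbf 1_J)R_J,\qquad\tilde\Phi=R^{-1}.\tag{4.10}$$

Then $R$ is a trigonometric polynomial with real coefficients, and $(2\kappa)^{-1}I_m\le R\le2\kappa I_m$. Furthermore,

$$\|R-R_J\|\le4\kappa\eta^2\quad\text{at points of }J\text{ with }\operatorname{dist}(\theta)\ge\ell.\tag{4.11}$$

**PROPOSITION 4.5.** *The partition $\mathcal J$ has at most $C(n+1)\Lambda$ arcs. Moreover, $d(\tilde\Phi,\Phi)\le2\Lambda$ everywhere, and*

$$\int d(\tilde\Phi,\Phi)^2\le C(n+1)\Lambda^3\ell.\tag{4.12}$$

*Proof.* The maximal regular arcs and the irregular arcs of length $\ell$ form a partition. By Lemma 4.3 it has at most $C(n+1)\Lambda$ members, and by Lemma 4.4 it refines $\mathcal J$.

On a maximal regular arc $I$, Lemma 4.4, (4.7), and (4.11) give $d(\tilde\Phi,\Phi)\le2\tau_I$ wherever $\operatorname{dist}(\theta)\ge\ell$. These points contribute at most $\ell$ per arc to (4.12). The remaining set has measure at most $C(n+1)\Lambda\ell$, and everywhere $d(\tilde\Phi,\Phi)\le\log(2\kappa^2)\le2\Lambda$. ☐

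## 5. The Index of the Estimated Band

Put $\mu=45\Lambda^2\ell$. On each arc $J=[\theta_-,\theta_+]$ of $\mathcal J$, define

$$\varepsilon(\theta)=\min\left\{\sqrt{\frac{\mu}{\theta-\theta_-}}+\sqrt{\frac{\mu}{\theta_+-\theta}},\ \ 2\sqrt{\frac\mu\ell}\right\}.\tag{5.1}$$

This function is even and continuous, satisfies $\sqrt\mu\le\varepsilon\le14\Lambda$, and has $|(\log\varepsilon)'|\le2/\ell$ almost everywhere. Since $\varepsilon^2\le4\mu/\max\{\operatorname{dist}(\theta),\ell\}$, Proposition 4.5 gives

$$\int\varepsilon^2\le C(n+1)\Lambda^4\ell.\tag{5.2}$$

If $\Phi$ lay between the edges of the band, the form (3.2) would be nonnegative for $h\in\mathcal N$, and the index would be at most $n$. We have no such inclusion, since an accepted arc may contain narrow features of $\Phi$. The conclusion holds all the same. Bounding the complexity of the truth from below through multiscale tests is familiar when complexity means the number of spectral peaks [11]; here it means the McMillan degree.

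**THEOREM 5.1.** *On the event of Proposition 4.2, $\nu(\tilde\Phi,\varepsilon)\le n$.*

*Proof.* Suppose that $\Gamma$ has $n+1$ singular values $s_j>1$, with orthonormal singular vectors satisfying $\Gamma h_j=s_jg_j$ and $\Gamma^*g_j=s_jh_j$. Since $\mathcal N$ has codimension $n$, there is a unit vector $(c_j)$ such that $h=\sum c_jh_j\in\mathcal N$. Put

$$g=\sum c_jg_j,\qquad\rho=\tfrac12(h\tilde\Phi h^*+g\tilde\Phi g^*).$$

Then $\langle h,g\rangle_\Phi=0$ and $\langle h,g\rangle_{\Phi_0}=\sum s_j|c_j|^2>1$. Thus

$$\int\rho\sinh\varepsilon=1<\operatorname{Re}\int h(\Phi_0-\Phi)g^*.\tag{5.3}$$

We shall contradict this by estimating the last integral locally.

In each accepted $J\in\mathcal J$, take the maximal dyadic arcs $I\subset J$ whose distance from the endpoints of $J$ is at least $4|I|$. Call this family, over all such $J$, $\mathcal W$. By maximality that distance is less than $9|I|$, so adjacent arcs differ in length by a factor of at most $2$.

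At each endpoint of an arc of $\mathcal W$, center a rising and a falling copy of $\mathsf b$, with transition length equal to that of the shortest adjacent arc of $\mathcal W$. We obtain cutoffs $\chi_I$, supported in $2I$, such that

$$\chi_0:=1-\sum_{I\in\mathcal W}\chi_I^2$$

is nonnegative and vanishes where $\operatorname{dist}(\theta)\ge5\ell$. On $2I$ we have $3|I|\le\operatorname{dist}(\theta)\le11|I|$.

**LEMMA 5.2.** *For $I\in\mathcal W$, there are $p,q\in\mathcal V_I$ such that $\|\chi_Ih-p\|_2$, $\|\chi_Ig-q\|_2$, and $t_I(p)$ are negligible.*

*Proof.* We have $h=\Gamma^*g^\flat$, where $g^\flat=\sum c_js_j^{-1}g_j\in\mathcal P$ and $\|g^\flat\|_W\le1$. This means that $k:=hW-g^\flat\Phi_0$ belongs to $\mathcal P$. Consequently,

$$h=(\coth\varepsilon)\,g^\flat+\frac{kR}{\sinh\varepsilon}.\tag{5.4}$$

The functions $W^{\pm1}$ and $\Phi_0$ are moderate, so $h$, $g$, $g^\flat$, and $k$ have moderate $L^2$ norms.

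Let $J\in\mathcal J$ contain $I$. On $2I$, the function $\varepsilon$ is given by the first expression in (5.1). Within complex distance $|I|$ of $2I$, that expression is analytic and has real part at least $\sqrt\mu$. By Lemma 4.1(a), $\chi_I\coth\varepsilon$ and $\chi_I/\sinh\varepsilon$ have bandwidth $M_I$. By (4.11), we may replace $R$ on $2I$ by $R_J$, whose degree is at most $M_J\le M_I$.

Since $g^\flat$ and $k$ have only positive Fourier indices, (5.4) shows that the part of $\chi_Ih$ with indices below $-2M_I$ has norm at most $e^{C\Lambda}\eta^2$. Since $h\in\mathcal F$ and $\chi_I$ has bandwidth $M_I$, the same holds for the part with indices above $M_I$. Lemma 4.1(b) now provides $p$. Exchanging past and future provides $q$.

Finally, $pw$ differs negligibly from $\chi_Ihw$, and $hw\in\mathcal F$ because $h\in\mathcal N$. Hence $t_I(p)$ is negligible. ☐

Apply (4.3) and (4.6) to these $p$ and $q$. Up to a negligible error,

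$$|\langle p,q\rangle_{P_J-\Phi}|\le\tfrac54\beta_I[p][q]\le2\beta_I\|p\|_{P_J}\|q\|_{P_J}.$$

Replace $p$ and $q$ by $\chi_Ih$ and $\chi_Ig$. On $2I$ we have $d(P_J,\tilde\Phi)\le2\tau_I$, by (4.7) and (4.11). Therefore, again up to a negligible error,

$$\left|\int\chi_I^2\,h(\tilde\Phi-\Phi)g^*\right|\le5\tau_I\int\chi_I^2\rho.$$

On the other hand,

$$|h(\Phi_0-\tilde\Phi)g^*|\le(\cosh\varepsilon-1)\rho=\big(\sinh\varepsilon-(1-e^{-\varepsilon})\big)\rho.$$

On $2I$ we have $\varepsilon\ge\sqrt{\mu/(11|I|)}\ge100\tau_I$. As $100\tau_I\le1$, this implies $1-e^{-\varepsilon}\ge50\tau_I$. Since $45\tau_I\ge e^{-3\Lambda}$, we conclude that, up to a negligible error,

$$\left|\int\chi_I^2\,h(\Phi_0-\Phi)g^*\right|\le\int\chi_I^2(\sinh\varepsilon-e^{-3\Lambda})\rho.\tag{5.5}$$

On the support of $\chi_0$ we have $\varepsilon\ge\sqrt{\mu/(5\ell)}=3\Lambda$, whereas $d(\Phi,\tilde\Phi)\le2\Lambda$. There

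$$0\le\Phi_0-\Phi\le(\cosh\varepsilon-e^{-2\Lambda})\tilde\Phi\le(\sinh\varepsilon-e^{-3\Lambda})\tilde\Phi,$$

so (5.5) also holds with $\chi_0$ in place of $\chi_I^2$.

Sum these inequalities, of which there are at most $N$. Comparison with (5.3) shows that $e^{-3\Lambda}\int\rho$ is negligible. But $\int\rho\ge e^{-14\Lambda}$, by the equality in (5.3). For $K$ large, this is a contradiction. ☐

## 6. The Procedure and Its Accuracy

To apply Proposition 3.1 we need a rational band. Put

$$\varepsilon^\sharp=\log\big(\varphi*e^{3\varepsilon/2}\big).$$

Over a distance $1/N\le\ell/20$, the function $\varepsilon$ changes by a factor of at most $e^{1/10}$. The tail of $\varphi$ contributes negligibly to the convolution. Hence $\varepsilon\le\varepsilon^\sharp\le2\varepsilon$. The procedure is as follows.

1. Solve (4.6) and (4.7) on each dyadic arc.
2. Form $\mathcal J$, $R$, and $e^{\varepsilon^\sharp}$. Factor $R^{-1}=\tilde w\tilde w^*$, with $\tilde w$ a modeling filter.
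3. Apply Proposition 3.1 to $(\tilde\Phi,\varepsilon^\sharp)$, obtaining $w_+$.
4. Return $\hat w(z)=w_+(rz)$, where $r=1-\eta$.

There are at most $N$ dyadic arcs, and $R$ and $e^{\varepsilon^\sharp}$ have degree at most $2N^3$. Steps 2 and 3 require spectral factorizations, one Hankel-norm approximation, and one canonical factorization, all of which have state-space solutions [14, 8]. The output is a modeling filter for every record.

*Proof of Theorem 2.1.* From now on, constants may depend on the fixed number $K$. Proposition 3.1, monotonicity of the index, and Theorem 5.1 give

$$\deg\hat w=\deg w_+\le\nu(\tilde\Phi,\varepsilon^\sharp)\le\nu(\tilde\Phi,\varepsilon)\le n.$$

This is (2.3).

Write $f_r(z)=f(rz)$. The function $\tilde w^{-1}$ is a polynomial of moderate degree, and $\|\tilde w^{\pm1}\|\le\sqrt{2\kappa}$ on the disc. By Bernstein's inequality, $\tilde w^{-1}\tilde w_r-I_m$ is negligible on the circle. Also $\hat w=\tilde w_rU_r$, where $U=\tilde w^{-1}w_+$.

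Where $\|U_r-I_m\|\le1/4$, we therefore have

$$d(\hat w\hat w^*,\tilde\Phi)\le C\|U_r-I_m\|+N^{-1}.$$

Elsewhere, (3.5) gives $d(\hat w\hat w^*,\tilde\Phi)\le C\Lambda$. Now use (3.4), in which $\lambda\le C\Lambda$. Integrating it over $N^{-1}\le s\le1$ for the first set, and taking $s=1/4$ for the second, we get

$$\int\min\{1,\|U_r-I_m\|^2\}+\int d(\hat w\hat w^*,\tilde\Phi)^2\le\frac C{N^2}+C\Lambda^4\int\varepsilon^2\le C\mathcal E.\tag{6.1}$$

The last step uses (5.2) and $\ell\le Cm\Lambda^7/N$. Together with (4.12), this proves (2.4).

For (2.5), put $\varepsilon_*=d(\Phi,\tilde\Phi)$. By (4.12) we may assume that $\int\varepsilon_*^2\le1$, since otherwise (2.5) is trivial. The functions

$$U_*=\tilde w^{-1}wT,\qquad V_*=\tilde w^{-1}wT^{-*}$$

satisfy the hypotheses of Lemma 3.2 with $\varepsilon_*$. As $V_*(0)=T^{-1}T^{-*}$, (3.5) gives $\|T^{\pm1}\|\le C$. By (3.4) and (4.12),

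$$\int\min\{1,\|(U_*)_r-I_m\|^2\}\le C\mathcal E.\tag{6.2}$$

On the circle, $\hat w^{-1}w_rT=U_r^{-1}(U_*)_r$. On regular arcs, $w-w_r$ is negligible by Cauchy's estimates, and these arcs cover all but a set of measure $Cn\ell$. Where $\|U_r-I_m\|\le1/4$, the function $\hat w^{-1}$ is moderate. Hence (6.1) and (6.2) give

$$\int\min\{1,\|\hat w^{-1}wT-I_m\|^2\}\le C\mathcal E.$$

Conjugating by $T$ proves (2.5). ☐

*Proof of Corollary 2.3.* Let $[\hat A\ \ {-\hat B}]$ be the first block row of $\hat w(0)\hat w^{-1}$, and put $\hat G=\hat A^{-1}\hat B$. This block row has a realization with at most $\deg\hat w$ states, and its value at $0$ is $[I\ \ 0]$. Solving its output equation for the first input gives a realization of $\hat G$ with the same states.

Put $\Delta=T\hat w^{-1}w-I_m$. The first block row of the identity $\hat w(0)\hat w^{-1}w=w(0)(I_m+\Delta)$ reads

$$\hat AH=H(0)(I+\Delta_{11}),\qquad\hat A(G-\hat G)w_u=H(0)\Delta_{12}.$$

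Where $\|\Delta\|\le1/2$, the matrix $H^{-1}(G-\hat G)w_u=(I+\Delta_{11})^{-1}\Delta_{12}$ has norm at most $2\|\Delta\|$. Now apply (2.5). ☐

*Proof of Theorem 2.2.* Let $v$ be the first coordinate vector. For $s=(s_0,\dots,s_n)$ with $s_j\in\{\pm1\}^m$, put

$$f_s=\frac{c_0}{\sqrt N}\sum_{j=0}^ns_jz^j,\qquad\Phi_s=I_m+f_sv^{\mathsf T}+vf_s^*,$$

where $c_0$ is a small absolute constant. Then $\operatorname{rk}\Phi_s\le n$.

Hoeffding's inequality on a grid of $O(n+1)$ points, followed by Bernstein's inequality for polynomials, shows that

$$\sup|f_s|\le Cc_0\sqrt{k\log(2k)/N}\le\tfrac14$$

for at least half of the $2^k$ choices of $s$. These $\Phi_s$ satisfy (2.2) with $\kappa=2$. If $k$ exceeds an absolute constant, a greedy selection among them gives $e^{c_1k}$ choices at mutual Hamming distance at least $k/4$. For two of these,

$$\int d(\Phi_s,\Phi_{s'})^2\ge c_2\int|(\Phi_s-\Phi_{s'})v|^2\ge c_2\|f_s-f_{s'}\|_2^2\ge c_2c_0^2k/N.$$

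The covariance matrix of the record has eigenvalues in $[1/2,3/2]$. Its Kullback–Leibler divergence from white noise is therefore at most

$$N\int\operatorname{tr}(\Phi_s-I_m)^2\le4c_0^2k.$$

For $c_0$ small, Fano's inequality [31] gives the result. For bounded $k$, compare instead the two white noises with spectra $(1\pm c_0N^{-1/2})I_m$. ☐

## 7. Conclusions and Further Directions

Under (2.1) and (2.2), positivity, the true degree bound, and nearly minimax spectral accuracy can be achieved together by convex optimization and linear algebra. The result also gives a statistical counterpart of the rank criterion that Kalman sought. With high probability, the index of the estimated band is at most the true degree, and a filter of degree at most the index meets (2.4). In particular, the index equals $n$ on the event of Theorem 2.1 whenever no filter of smaller degree satisfies (2.4). This does not determine the minimal degree of an exact extension of a given covariance window.

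Only the logarithm of the dynamic range enters the bounds. If $\Phi\le\kappa I_m$ is rational but singular at some or all frequencies, one can add artificial Gaussian white noise of variance $\kappa^{-1}$ to the record. This leaves $\operatorname{rk}\Phi$ unchanged, and Theorem 2.1, with $2\kappa$ in place of $\kappa$, then applies to $\Phi+\kappa^{-1}I_m$.

Several questions remain. The exponent $15$ has not been optimized, and the constants given here are unsuitable for practical record lengths. We do not know whether the dependence on $\kappa$ can be removed for vector processes while the degree bound is kept. Finally, (2.4) does not bound the prediction error, which is more sensitive to narrow peaks. It would be useful to know whether a nearly optimal prediction error can be attained with the same number of states.
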